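# The limits of robustness to budget shocks in dynamic $n$-player Blotto games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Contestants in a long campaign often receive money they could not plan for. In this paper, we ask how well any strategy can withstand nonnegative budget shocks in the dynamic $n$-player Blotto game with the Tullock (lottery) contest success function. A strategy profile is judged by the largest factor by which a deviation can raise a payoff under some sequence of shocks. With $m$ identical battlefields, proportional allocation has factor $m$. We show that the best factor attainable uniformly in $n$ is $(1+o(1))\,m/\ln m$ if it must hold in every subgame, and $\ln m+O(1)$ if it must hold only at the start. A single player can guarantee her full-foresight maxmin payoff up to a factor $\frac14\ln m+O(1)$, and no better, even against one opponent. We determine the first factor exactly for all nondecreasing prize sequences, and the other two up to an additive $1$ for all prize sequences.

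## 1 Introduction

Primaries, advertising campaigns, and wars consist of successive battles paid for from a limited budget. Since Borel (1921), such conflicts have been modelled as Blotto games, usually with budgets fixed in advance. In practice money keeps arriving, and a candidate must decide what to spend today without knowing what she or her rivals will raise tomorrow.

Anbarci, Cingiz, and Ismail (2022) study $n$ players who fight $m$ battles in sequence and maximize their expected total prize. For the Tullock contest success function, they prove that dividing the remaining budget in proportion to the remaining prizes is a subgame perfect equilibrium. Their Theorem 2 asserts that this remains true under arbitrary exogenous budget shocks. The argument treats each subgame as a game with fixed budgets, so it covers players who always expect the latest shock to be the last. (We refer to the July 2022 version. The abstract of the journal version does not mention shocks.)

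In this paper, we ask how much robustness is possible when players may hold any beliefs about future shocks. We consider nonnegative shocks, which we call *donations*. Exact robustness is impossible: already with two players, no strategy profile need be an equilibrium for all donation sequences (Proposition 2). We therefore look for the smallest factor $C$ such that, whatever the donations, no deviation multiplies a payoff by more than $C$. We also ask how closely one player can approach the payoff she could guarantee if she knew the donations in advance. For identical prizes the answers are as follows.

| Requirement | Proportional allocation | Best possible factor |
|---|---|---|
| Subgame perfection, uniformly in $n$ (Theorem 1) | $m$ | $(1+o(1))\,m/\ln m$ |
| Nash equilibrium, uniformly in $n$ (Theorem 2) | $m$ | $\ln m+O(1)$ |
| Guaranteed payoff, for each $n\ge2$ (Theorem 3) | $m$ | $\frac14\ln m+O(1)$ |

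The lower bounds allow randomization and arbitrary history-dependent punishments. The upper bounds use explicit pure strategies. Thus, under subgame perfection, no profile improves on proportional allocation by more than a logarithmic factor uniformly in $n$. Dropping subgame perfection permits an exponential improvement.

The reason for this gap is that a flood of money to new contestants effectively ends the game for the old ones, so spending must suit every possible horizon. Seen from the start, spending in proportion to $1/t$ in battle $t$ achieves this. Subgame perfection restarts the clock at every battle and forces the players to spend at least a fraction $1/C$ of what remains. Their money then decays exponentially. Unless $C$ is nearly linear in $m$, the late battles become so cheap that saving for them is too profitable.

## 2 Relevant Literature

Friedman (1958) shows that proportional allocation is an equilibrium of the static two-player lottery Blotto game, and Duffy and Matros (2015) treat $n$ players. For sequential battles, Klumpp, Konrad, and Solomon (2019) obtain an even split under a majority objective. In Sela and Erez (2013), budgets fall with past effort. In Nowik and Nowik (2016), winners pay a maintenance fee, and with sufficiently large budgets each player can guarantee her proportional share. In these models budgets follow a known rule. The closest work is Anbarci et al. (2022). We know of no earlier bounds on the factors studied here.

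Requiring a profile to be an equilibrium for every realization of the environment is the ex post approach of Fudenberg and Yamamoto (2010), Carroll (2021), and Krasikov and Lamba (2023). We use a multiplicative approximation of it. In a subgame we count only the prizes still at stake, in the spirit of Mailath, Postlewaite, and Samuelson (2005).

Our methods draw on online algorithms. El-Yaniv, Fiat, Karp, and Turpin (2001) analyze one-way trading against an adversary who may stop at any time, and their trader spends just enough to meet this threat. Lin et al. (2019) develop that idea for concave revenues, and Yang, Li, Islam, and Ren (2024) study online allocation with replenished budgets. These papers have a single decision maker, and their ratios depend on exogenous bounds on prices or spending. We borrow the stopping threat, but our prices are set by the players and are unbounded. Viewing a lottery contest as a market goes back to the trading posts of Shapley and Shubik (1977); for markets with goods arriving online, see Azar, Buchbinder, and Jain (2010).

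Two further ingredients are classical. The updating rule in Theorem 2 is a form of the pooling algorithm of Ayer et al. (1955). The extreme-point step in Lemma 2 is the zero-inventory property of Wagner and Whitin (1958).

## 3 Model

There are $n\ge2$ players and $m\ge2$ battles, fought in order, with prizes $x=(x_1,\dots,x_m)$, all positive. Write $X_{s,t}=x_s+\dots+x_t$, $X_{s,s-1}=0$, and $X=X_{1,m}$.

Before battle $t$, each player $i$ publicly receives a donation $z_i^t\ge0$, where $z_i^1$ is her initial budget. Her current budget is $B_i^t=\sum_{s\le t}z_i^s-\sum_{s<t}w_i^s$. The players simultaneously choose allocations $w_i^t\in[0,B_i^t]$. Player $i$ wins $x_t$ with probability $w_i^t/\sum_jw_j^t$, or $1/n$ if nobody spends.

A history $h$ before battle $t$ lists the donations through date $t$ and the allocations and winners of the earlier battles. A strategy measurably assigns a possibly random feasible allocation to every history, so it cannot depend on future donations. For a donation sequence $z$ consistent with $h$, let $v_i(\sigma,z\mid h)$ be player $i$'s expected prize from battles $t,\dots,m$ under the profile $\sigma$. We omit $h$ when $t=1$.

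**Robust equilibrium:** Let $C\ge1$. A profile $\sigma$ is *$C$-optimal at $h$* if
$$v_i(\sigma_i',\sigma_{-i},z\mid h)\le C\,v_i(\sigma,z\mid h)\tag{3.1}$$
for every $z$ consistent with $h$, every $i$, and every $\sigma_i'$. It is *$C$-Nash* if this holds at all histories before battle 1, and *$C$-perfect* if it holds at all histories. Integrating (3.1) shows that it is equivalent to require the inequality in expectation under every belief about future donations.

**Robust guarantee:** Let $V_i(z)=\sup_{\sigma_i}\inf_{\sigma_{-i}}v_i(\sigma,z)$. This is what player $i$ can guarantee if she knows $z$. A strategy $\sigma_i$ is *$C$-secure* if $C\,v_i(\sigma_i,\sigma_{-i},z)\ge V_i(z)$ for all $z$ and $\sigma_{-i}$.

Let $\rho_n^{P}(x)$, $\rho_n^{N}(x)$, and $\rho_n^{G}(x)$ be the infima of the $C$ for which there is a $C$-perfect profile, a $C$-Nash profile, and a $C$-secure strategy, respectively.

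A *plan* $(w_1,\dots,w_m)\ge0$ is feasible for player $i$ if $\sum_{s\le t}w_s\le\sum_{s\le t}z_i^s$ for all $t$. When the opponents' spending depends only on $z$, it suffices to check deviations to feasible plans. We use two elementary facts. First, money cannot be spent before it arrives, so for any feasible plan and any $\ell_1,\dots,\ell_m\ge0$,
$$\sum_t\ell_tw_t\le\sum_sz_i^s\max_{t\ge s}\ell_t.\tag{3.2}$$
Second, suppose a player spreads $A>0$ over battles $s,\dots,\tau$ in proportion to their prizes, while her opponents spend at most $B$ on them in total. By Jensen's inequality she earns at least
$$X_{s,\tau}\,\frac{A}{A+B}.\tag{3.3}$$

**Proposition 1 (Proportional allocation).** *With identical prizes, the rule $w_i^t=B_i^t/(m-t+1)$ is $m$-perfect and $m$-secure. It is neither $C$-Nash nor $C$-secure for any $C<m$.*

**Proof:** Start at any history and regard the current budgets as donations. In battle $t$ the rule spends $\sum_{s\le t}z_i^s/(m-s+1)$, which is at least $1/m$ of what any plan can spend there. Against any fixed opposing plans, it therefore earns at least $1/m$ of the best payoff. This proves the first claim.

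For the second, take unit prizes. Give players 1 and 2 initial budgets $\varepsilon$ and $1$, give player 2 a further $1/\varepsilon$ before battle 2, and make no other donations. Player 1 earns $\varepsilon+O(\varepsilon^2)$, but would earn $m\varepsilon+O(\varepsilon^2)$ by spending everything at once. If player 2 instead spends $1$ in battle 1 and then follows the rule, player 1 earns $\varepsilon/m+O(\varepsilon^2)$, although $V_1(z)\ge\varepsilon/(1+\varepsilon)$. $\Box$

The failure of exact robustness is not confined to this rule or to players with small payoffs.

**Proposition 2 (Nonexistence: two players).** *Let $n=2$, let $m$ be even, and let all prizes equal $1$. For every profile there is a donation sequence under which some player can gain more than $m/61$ by deviating.*

**Proof:** Let the initial budgets be $2$ and $1$, and let player 2 receive $y\in\{1,2000\}$ before battle $m/2+1$. Let $\bar\sigma_2$ spread his initial budget evenly over the first half and $y$ evenly over the second. Against $\bar\sigma_2$, player 1's expected first-half spending $a$ does not depend on $y$. By concavity,
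$$v_1(\sigma_1,\bar\sigma_2,z)\le\frac m2\left(\frac a{a+1}+\frac{2-a}{2-a+y}\right).$$
If $a\ge3/2$, take $y=1$. The bound is then at most $7m/15$, while $V_1(z)\ge m/2$ by (3.3). If $a<3/2$, take $y=2000$. The bound is then at most $3m/10+m/2000$, while $V_1(z)\ge m/3$.

The game is constant-sum, so the two players' best gains add up to at least
$$V_1(z)-v_1(\sigma_1,\bar\sigma_2,z)\ge\frac m{30}-\frac m{2000}>\frac{2m}{61}.\qquad\Box$$

## 4 Dynamic Blotto games with donations and subgame perfection

In this section, we first derive constraints on aggregate spending that hold whatever punishments the players use.

**Lemma 1 (Necessary spending rates).** *Fix $x$ and $C$, and suppose that a $C$-Nash profile exists for infinitely many $n$. Then for each $s$ there are $q_s,\dots,q_m\ge0$ with $\sum_tq_t\le1$ and*
$$Cq_t\ge x_t/X_{s,t}\qquad(s\le t\le m).\tag{4.1}$$
*If the profiles are $C$-perfect and $s=1$, these numbers can be chosen so that also*
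$$Cq_t\ge1-\sum_{u<t}q_u\qquad(1\le t\le m).\tag{4.2}$$

**Proof:** Let $\sigma$ be such a profile, and put $k=\lfloor\sqrt n\rfloor$ and $\delta=1/k$. Call $k$ of the players *incumbents* and the rest *entrants*. For $s\le\tau\le m$, define the sequence $z(\tau)$ as follows. Each incumbent receives $\delta$ before battle $s$, each entrant receives $1$ before every battle $t>\tau$, and there are no other donations. Through battle $\tau$, the sequences $z(\tau)$ and $z(m)$ agree.

*Step 1: entry ends the game for the incumbents.* Let $h$ be a history before a battle $r\le\tau$, consistent with $z(\tau)$, at which $\sigma$ is $C$-optimal. We claim that, from $h$ on and under $z(\tau)$, the incumbents together earn at most
$$\eta=\frac{kX}{n}+\frac{2mCX}{n-k}$$
outside battles $s,\dots,\tau$.

Before battle $s$ nobody has money, which accounts for the first term. Fix $t>\tau$, and let $T$ be the random total spending in battle $t$. Some entrant has payoff at most $X/(n-k)$. She can follow $\sigma$ before battle $t$ and then spend $1$, so
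$$x_t\,\mathbb E\frac1{1+T}\le\frac{CX}{n-k}.$$
The incumbents own at most $1$ in total, so their chance of winning battle $t$ is at most $\min\{1,1/T\}\le2/(1+T)$. Summing over $t>\tau$ proves the claim.

*Step 2: saving.* For an incumbent $i$, consider the play under $z(m)$ in which $i$ never spends and the others follow $\sigma$. Let $q_{i,t}$ be the expected total spending in battle $t$ of this play. Let $q_t$ be the average of $q_{i,t}$ over the incumbents. Then $\sum_tq_t\le1$.

Under $z(\tau)$, player $i$ can wait until battle $\tau$ and spend $\delta$ there. By Jensen's inequality this earns at least $x_\tau\delta/(\delta+q_{i,\tau})$. Summing (3.1) over the incumbents, and using Step 1 and Jensen's inequality again, gives
$$\frac{x_\tau}{\delta+q_\tau}\le C(X_{s,\tau}+\eta).\tag{4.3}$$

*Step 3: spending at once.* Let $s=1$ and let $\sigma$ be $C$-perfect. Take any history $h$ before battle $\tau$ that is consistent with $z(m)$. Let $B(h)$ be the total remaining budget, and let $T(h)$ be the expected total spending that $\sigma$ prescribes at $h$. By spending everything, incumbent $j$ earns at least $x_\tau B_j^\tau/(\delta+T(h))$. Summing (3.1) at $h$ under $z(\tau)$, and using Step 1, gives
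$$x_\tau B(h)\le C(x_\tau+\eta)(\delta+T(h)).$$
Along the play in which $i$ never spends, $\mathbb EB(h)=1-\sum_{u<\tau}q_{i,u}$ and $\mathbb ET(h)\le q_{i,\tau}+\delta$. Taking expectations and averaging over $i$, we obtain
$$1-\sum_{u<\tau}q_u\le C(1+\eta/x_\tau)(q_\tau+2\delta).\tag{4.4}$$

As $n\to\infty$, both $\delta$ and $\eta$ tend to $0$. Any limit point of the vectors $q$ has the required properties. $\Box$

Lemma 1 suggests spending as slowly as its two constraints allow. For $C\ge1$, define
$$R_1=1,\qquad R_{t+1}=R_t-\frac1C\max\left\{R_t,\frac{x_t}{X_{1,t}}\right\}.\tag{4.5}$$
The right-hand side is nondecreasing in $R_t$ and strictly increasing in $C$. Hence $R_{m+1}$ is continuous and strictly increasing in $C$. It is negative at $C=1$ and tends to $1$ as $C\to\infty$. Let $S(x)$ be the unique $C$ for which $R_{m+1}=0$.

We can now state our first main result.

**Theorem 1 (Optimal factor: subgame perfection).**

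1. *For every $x$, $\liminf_{n\to\infty}\rho_n^P(x)\ge S(x)$.*
2. *Suppose $x_1\le\dots\le x_m$, and compute (4.5) with $C=S(x)$. For every $n$, the profile*
$$w_i^t=B_i^t\,\frac{R_t-R_{t+1}}{R_t}$$
*is $S(x)$-perfect. Consequently, $\sup_n\rho_n^P(x)=\lim_n\rho_n^P(x)=S(x)$.*
3. *With identical prizes,*
$$\frac{m-1}{1+\ln m}\le S(x)\le1+\frac{m-1}{\ln m}.$$

**Proof:** *Part 1.* Suppose that $q\ge0$ has sum at most $1$ and satisfies (4.1) and (4.2) with $s=1$. By induction and the monotonicity of (4.5), $1-\sum_{u<t}q_u\le R_t$ for all $t\le m+1$. Thus $R_{m+1}\ge0$, and so $C\ge S(x)$. Lemma 1 now gives the claim.

*Part 2.* Write $S=S(x)$ and $q_t=R_t-R_{t+1}>0$. The $q_t$ sum to $1$, so $S\ge1+x_2/X_{1,2}\ge3/2$. We first show that
$$R_s\le S\,\frac{q_\tau}{x_\tau}\,X_{s,\tau}\qquad(s\le\tau).\tag{4.6}$$
Fix $\tau$, and let $D(s)$ be the right side minus the left. By (4.5), $D(1)\ge0$ and $D(\tau)\ge0$. Moreover,
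$$D(s+1)-D(s)=x_s\left(\frac{q_s}{x_s}-S\frac{q_\tau}{x_\tau}\right).$$
Since the prizes are nondecreasing, $q_s/x_s=S^{-1}\max\{R_s/x_s,\,1/X_{1,s}\}$ is nonincreasing. So $D$ first rises and then falls, and its minimum is at an endpoint. This proves (4.6).

Now fix a history, a donation sequence, and a player $i$. Regard the current budgets as donations, and restrict all sums to the remaining battles. A unit donated at $s$ contributes $q_t/R_s$ to each battle $t\ge s$. Hence player $i$ is to spend $q_t\alpha_t$ and her opponents together spend $q_t\beta_t$, where
$$\alpha_t=\sum_{s\le t}\frac{z_i^s}{R_s},\qquad\beta_t=\sum_{j\ne i}\sum_{s\le t}\frac{z_j^s}{R_s}.$$
Both sequences are nondecreasing, and the opponents' spending does not depend on what $i$ does. Battles with $\alpha_t=0$ are unaffected by her deviations, so we discard them. In the others her prescribed winning probability is $p_t=\alpha_t/(\alpha_t+\beta_t)$.

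Bounding her concave winning probability by its tangent at $q_t\alpha_t$ shows that spending $w$ in battle $t$ earns at most
$$x_tp_t^2+\ell_tw,\qquad\text{where }\ \ell_t=\frac{x_t}{q_t}\,\frac{\beta_t}{(\alpha_t+\beta_t)^2}.\tag{4.7}$$
This bound also holds when $\beta_t=0$, since then $p_t=1$.

Next, for $t\le\tau$,
$$\frac{\beta_\tau}{(\alpha_\tau+\beta_\tau)^2}\le\max_{\beta\ge\beta_t}\frac{\beta}{(\alpha_t+\beta)^2}\le\frac{1-p_t/S}{\alpha_t+\beta_t}.\tag{4.8}$$
Indeed, if $p_t\le1/2$, the maximum equals $(1-p_t)/(\alpha_t+\beta_t)$. Otherwise it equals $1/(4\alpha_t)$, and we need $p_t(1-p_t/S)\ge1/4$. This holds at $p_t=1/2$ and at $p_t=1$ because $S\ge3/2$, and in between by concavity.

By (4.6) and (4.8), whenever $z_i^s>0$ and $\tau\ge s$,
$$\ell_\tau\le\frac S{R_s}\sum_{t=s}^{\tau}x_t\frac{\beta_\tau}{(\alpha_\tau+\beta_\tau)^2}\le\frac1{R_s}\sum_{t=s}^mx_t\frac{S-p_t}{\alpha_t+\beta_t}.$$
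By (3.2), every feasible plan therefore satisfies $\sum_t\ell_tw_t\le\sum_tx_tp_t(S-p_t)$. By (4.7), it earns at most $S\sum_tx_tp_t$, as required.

*Part 3.* Let $\theta=1-m^{-1/(m-1)}$ and $q_t=\theta(1-\theta)^{t-1}$. The function $t(1-\theta)^{t-1}$ is log-concave and equals $1$ at $t=1$ and $t=m$. So $q$ satisfies (4.1) and (4.2) with $s=1$ and $C=1/\theta$. The argument of Part 1 gives
$$S\le1/\theta\le1+(m-1)/\ln m.$$

For the lower bound, let $L=\lceil S\rceil$. We may assume $L\le m$. By (4.5), $R_t-R_{t+1}\ge1/(Sm)$ and $R_{t+1}\le(1-1/S)R_t$. Thus
$$\frac1m\le\frac L{Sm}\le R_{m-L+1}\le e^{-(m-L)/S}.$$
It follows that $m-S-1\le m-L\le S\ln m$. $\Box$

## 5 Dynamic Blotto games with donations and weaker solution concepts

In this section, we drop subgame perfection and allow arbitrary prizes. Define
$$H(x)=\max_s\sum_{t=s}^m\frac{x_t}{X_{s,t}}.$$
With identical prizes, $H(x)=1+\frac12+\dots+\frac1m$.

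**Theorem 2 (Optimal factor: Nash equilibrium).** *For every $x$, $\liminf_{n\to\infty}\rho_n^N(x)\ge H(x)$. For every $x$ and every $n$, there is a pure $(H(x)+1)$-Nash profile.*

**Proof:** Summing (4.1) over $t$ gives the lower bound.

For the upper bound, write $H=H(x)$ and $Z^s=\sum_jz_j^s$. We keep track of the expected prize $\lambda_s^t$ that one unit donated at $s$ has earned through battle $t$, starting from $\lambda_s^{s-1}=0$. Each battle is shared among the units that have earned the least so far.

Battles before the first positive donation involve no choices, and we discard them. For each other battle $t$, let $\ell_t>0$ be the unique solution of
$$\sum_{s\le t}Z^s\max\{\ell_t-\lambda_s^{t-1},0\}=x_t,\tag{5.1}$$
and set $\lambda_s^t=\max\{\lambda_s^{t-1},\ell_t\}$. Thus $\lambda_s^t=\max\{\ell_s,\dots,\ell_t\}$. Player $i$ spends
$$w_i^t=\frac1{H\ell_t}\sum_{s\le t}z_i^s(\lambda_s^t-\lambda_s^{t-1}),\tag{5.2}$$
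or her whole budget if an earlier deviation of her own has left her with less.

*Feasibility.* By the definition of $H$, it suffices to show that, whenever $Z^s>0$,
$$\frac{\lambda_s^t-\lambda_s^{t-1}}{\ell_t}\le\frac{x_t}{X_{s,t}}.\tag{5.3}$$
Put $\lambda=\lambda_s^{t-1}$. The claim is clear if $t=s$ or $\ell_t\le\lambda$, so assume neither holds. Let $Z$ be the sum of $Z^u$ over the dates $u<t$ with $\lambda_u^{t-1}\le\lambda$.

If money donated at $u$ earned anything in a battle $v\in\{s,\dots,t-1\}$, then $\lambda_u^v=\ell_v$. In that case $\lambda_u^{t-1}=\max\{\ell_v,\dots,\ell_{t-1}\}\le\lambda$. So the money counted in $Z$ earned all the prizes of these battles, and $X_{s,t-1}\le\lambda Z$. On the other hand, (5.1) gives $(\ell_t-\lambda)Z\le x_t$. Together these yield $(\ell_t-\lambda)X_{s,t-1}\le\lambda x_t$, which rearranges to (5.3).

*Incentives.* Total spending in battle $t$ is $T_t=x_t/(H\ell_t)$. So player $i$ earns $\sum_{s\le t}z_i^s(\lambda_s^t-\lambda_s^{t-1})$ there, and her total payoff is
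$$U_i=\sum_sz_i^s\max_{t\ge s}\ell_t.$$
Her opponents do not react to her deviations. If she spends $w\le w_i^t$ in battle $t$, she earns at most her prescribed payoff from that battle. If she spends $w>w_i^t$, she earns at most $x_tw/T_t=H\ell_tw$. By (3.2), every deviation earns at most $U_i+HU_i$. $\Box$

We turn to guaranteed payoffs. For $s\le t$, define
$$d_{s,t}=\frac1{\sqrt{X_{s,t}}+\sqrt{X_{s,t-1}}},\qquad K(x)=\max_s\sum_{t=s}^mx_td_{s,t}^2.$$
The numbers $d_{s,t}$ decrease in $t$, and $\sum_{t=s}^\tau x_td_{s,t}=\sqrt{X_{s,\tau}}$. With identical prizes,
$$K(x)=\sum_{t=1}^m\left(\sqrt t-\sqrt{t-1}\right)^2=\tfrac14\ln m+O(1).$$

Write $K=K(x)$. The upper bound rests on an inequality between the following two functions of $g\ge0$:
$$\varphi(g)=\begin{cases}2g-g^2&\text{if }g\le1,\\1&\text{if }g>1,\end{cases}\qquad\Psi(g)=\inf_{0<p\le1}\left\{(K+1)p+\frac{g^2(1-p)}{Kp}\right\}.$$

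**Lemma 2 (Comparison with foresight).** *Let $\mu_1\ge\dots\ge\mu_m\ge0$. Let $a^*$ be a strictly positive plan that is feasible for donations $z^1,\dots,z^m$, and put $g_t=\big(\mu_t\sum_{s\le t}z^sd_{s,t}^2\big)^{1/2}$. Then*
$$\sum_tx_t\Psi(g_t)\ge\sum_tx_t\,\varphi\left(\sqrt{\mu_ta_t^*/x_t}\right).$$

**Proof:** *Step 1: reduction to one donation.* The function $\Psi$ is nondecreasing and concave in $g^2$, so the left side is nondecreasing and concave in $z$. We may therefore assume that $\sum_sz^s=\sum_sa_s^*$, and that $z$ is a vertex of the polytope of such sequences for which $a^*$ is feasible.

In this polytope $z^1>0$. For each $t\ge2$, the constraints $z^t\ge0$ and $\sum_{s<t}z^s\ge\sum_{s<t}a_s^*$ cannot both bind, since $a_t^*>0$. A vertex needs $m-1$ binding inequalities, so exactly one of each pair binds. The battles thus split into intervals, each financed exactly by one donation at its start. Dropping the contribution of each donation to later intervals only lowers the left side. So it suffices to treat one interval.

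Renumber that interval as $1,\dots,L$, and let $A$ be its donation. Put
$$Y_t=X_{1,t},\qquad d_t=d_{1,t},\qquad c_t=\sqrt{\mu_tA},\qquad e_t=\sqrt{a_t^*/(Ax_t)}.$$
We must show that $\sum_tx_t[\Psi(c_td_t)-\varphi(c_te_t)]\ge0$. Where $c_te_t>1$, lowering $e_t$ to $1/c_t$ does not change this sum. So we may assume that $c_te_t\le1$ for all $t$ and that $\sum_tx_te_t^2\le1$.

*Step 2: truncation.* For $0\le f\le g$,
$$\Psi(g)\ge2f-f^2/K+\min\{1,2(g-f)\}.\tag{5.4}$$
To see this, put $\xi=Kp$ and subtract $2f-f^2/K$ from the expression in the definition of $\Psi$. The result is
$$p+p\left(\xi-2f+\frac{f^2}\xi\right)+(1-p)\left(\xi-2f+\frac{g^2}\xi\right)\ge p+2(1-p)(g-f),$$
which proves (5.4).

Let $\gamma_t=\max_{\tau\ge t}\min\{c_\tau,\sqrt{Y_\tau}/2\}$. This sequence is nonincreasing, and $\gamma_t\le c_t$. If $\gamma_t<c_t$, then $\gamma_t\ge\sqrt{Y_t}/2$, and so for $c\in[\gamma_t,c_t]$,
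$$\frac{d}{dc}\varphi(ce_t)=2e_t(1-ce_t)\le\frac1{2c}\le\frac1{\sqrt{Y_t}}\le2d_t.$$
Hence in all cases $\varphi(c_te_t)\le\varphi(\gamma_te_t)+\min\{1,2(c_t-\gamma_t)d_t\}$. Combining this with (5.4) for $f=\gamma_td_t$ and $g=c_td_t$, we get
$$\Psi(c_td_t)-\varphi(c_te_t)\ge F_t(\gamma_t),\qquad F_t(c)=2cd_t-\frac{c^2d_t^2}K-2ce_t+c^2e_t^2.$$

*Step 3: summation.* For $0<c\le\gamma_1$, let $\tau=\tau(c)$ be the last index with $\gamma_\tau\ge c$. The maximum defining $\gamma_\tau$ is then attained at $\tau$ itself, so $2c\le\sqrt{Y_\tau}$. Let $E=\sum_{t\le\tau}x_te_t^2\le1$. By the definition of $K$ and the Cauchy–Schwarz inequality,
$$\frac12\sum_{t\le\tau}x_tF_t'(c)\ge\sqrt{Y_\tau}-c-\sqrt{Y_\tau E}+cE=(1-\sqrt E)\left(\sqrt{Y_\tau}-c(1+\sqrt E)\right)\ge0.$$
Therefore
$$\sum_tx_tF_t(\gamma_t)=\int_0^{\gamma_1}\sum_{t\le\tau(c)}x_tF_t'(c)\,dc\ge0.\qquad\Box$$

**Theorem 3 (Optimal factor: guaranteed payoffs).** *For every $x$ and every $n\ge2$,*
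$$K(x)\le\rho_n^G(x)\le K(x)+1.$$
*The following strategy, which uses only the player's own donations, is $(K(x)+1)$-secure:*
$$w_i^t=\frac{x_t}{K(x)}\sum_{s\le t}z_i^s\,d_{s,t}^2.\tag{5.5}$$

**Proof:** *Lower bound.* Let $\sigma_1$ be $C$-secure. Fix $s\le\tau$ and a large $M$. Player 1 receives $1$ before battle $s$. Before battle $t$, player 2 receives $1$ if $t<s$, $Mx_td_{s,t}$ if $s\le t\le\tau$, and $M^2$ if $t>\tau$. There are no other donations. By (3.3),
$$V_1(z)\ge\frac{X_{s,\tau}}{s+M\sqrt{X_{s,\tau}}}.$$

Let player 2 spend each donation immediately. Player 1's expected allocation $\bar a_t$ in battle $t$ is then the same for all $\tau\ge t$, and $\sum_t\bar a_t\le1$. Her payoff is at most $M^{-1}\sum_{t=s}^\tau\bar a_t/d_{s,t}+X/M^2$. Hence
$$C\sum_{t=s}^\tau\frac{\bar a_t}{d_{s,t}}\ge\sqrt{X_{s,\tau}}-O(1/M)=\sum_{t=s}^\tau x_td_{s,t}-O(1/M).$$
Multiply by $d_{s,\tau}-d_{s,\tau+1}\ge0$, with $d_{s,m+1}=0$, and sum over $\tau$. This gives
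$$C\ge C\sum_{t\ge s}\bar a_t\ge\sum_{t\ge s}x_td_{s,t}^2-O(1/M).$$
Letting $M\to\infty$ and maximizing over $s$ yields $C\ge K$.

*Upper bound.* The plan $a$ given by (5.5) is feasible by the definition of $K$. Let $\mathcal A$ be player $i$'s set of feasible plans. Let $\mathcal B$ be the set of plans feasible for her opponents' pooled donations. Their total spending always lies in $\mathcal B$, and they can implement any element of it. It suffices to show that $a$ earns at least $V_i(z)/(K+1)$ against each fixed $b\in\mathcal B$.

Suppose first that $z_i^1>0$, so that $a$ is strictly positive. Write $u(a,b)=\sum_tx_ta_t/(a_t+b_t)$. Fix $\varepsilon>0$, and let $\mathcal A_\varepsilon=\mathcal A+(\varepsilon,\dots,\varepsilon)$. A continuous concave–convex function on a product of compact convex sets has a saddle point (Sion, 1958). Let $(a^*,b^*)$ be a saddle point of $u$ on $\mathcal A_\varepsilon\times\mathcal B$. Extra spending never lowers a winning probability, so $V_i(z)\le u(a^*,b^*)$.

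The plan $b^*$ minimizes the smooth convex function $u(a^*,\cdot)$ under linear constraints. Let $\nu_t\ge0$ be Lagrange multipliers for the constraints on cumulative spending, and put $\mu_t=\nu_t+\dots+\nu_m$. Since $b$ satisfies those constraints,
$$u(a^*,b^*)\le\sum_t\inf_{w\ge0}\left\{\frac{x_ta_t^*}{a_t^*+w}+\mu_tw\right\}-\sum_t\mu_tb_t=\sum_tx_t\,\varphi\left(\sqrt{\mu_ta_t^*/x_t}\right)-\sum_t\mu_tb_t.$$

The plan $a^*$ is feasible for the donations $z_i^s+\varepsilon$. Let $a^\varepsilon$ be the plan (5.5) for these donations, so that in Lemma 2 we have $g_t^2=K\mu_ta_t^\varepsilon/x_t$. Taking $p=a_t^\varepsilon/(a_t^\varepsilon+b_t)$ in the definition of $\Psi$ gives
$$x_t\Psi(g_t)\le(K+1)\frac{x_ta_t^\varepsilon}{a_t^\varepsilon+b_t}+\mu_tb_t.$$
Lemma 2 now yields $V_i(z)\le u(a^*,b^*)\le(K+1)\,u(a^\varepsilon,b)$. Letting $\varepsilon\to0$ completes this case.

Finally, suppose that player $i$'s first positive donation comes at $r>1$, with $r=m+1$ if there is none. Apply the same argument, with the same $K$, to battles $r,\dots,m$, moving the opponents' earlier donations to date $r$. For small $\theta>0$, let the opponents play $(1-\theta)b^*$ in those battles. Let them also use a fraction $\theta$ of their first donation to spend something in every earlier battle in which they have money. Before $r$, player $i$ then earns only in battles in which nobody has money, and she earns that amount under every profile. From $r$ on, she earns at most $u(a^*,b^*)/(1-\theta)$. Letting $\theta\to0$ and $\varepsilon\to0$ completes the proof. $\Box$

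## 6 Discussion and concluding remarks

In this paper, we have measured how far robustness to donations can go in dynamic Blotto games with the Tullock contest success function.

The growth of the two equilibrium factors requires many players. If all players with money spend half of the smallest positive budget, each of them wins every battle with probability at least $1/n$. Hence $\rho_n^N\le\rho_n^P\le n$. Polynomially many players suffice, however. With unit prizes, $C\le m$, and $n\ge m^5$, the proof of Lemma 1 has $\eta=o(1)$ and $\delta=o(1/(Cm))$ as $m\to\infty$. Then (4.3) and (4.4) give both lower bounds up to a factor $1+o(1)$.

The restriction to donations cannot be dropped for pure strategies. Anbarci et al. (2022) also allow negative shocks, with budgets truncated at zero. Fix a pure profile and give every player an initial budget of $1$. Before battle 2, let the shocks remove exactly the amounts that the profile leaves unspent. There are two cases.

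- If at least $\sqrt n$ players spend in battle 1, one of them has total payoff at most $X/\sqrt n$. By saving her first allocation she would win $x_2$ for sure.
- Otherwise, a player who spends nothing has payoff at most $X/n$. By spending everything in battle 1 she would earn at least $x_1/(1+\sqrt n)$.

So with negative shocks, no pure profile has a factor below $\sqrt n\,\min\{x_1,x_2\}/(2X)$.

Our results also bear on sequential elections. If no money arrives after the start, the profiles in Theorems 1 and 2 give every candidate her budget share of every prize in expectation, exactly as proportional allocation does. Their spending is different, because among identical states they put more into the early ones. Uncertainty about fundraising can therefore justify an emphasis on early primaries even when there is no momentum and candidates maximize expected delegates.

We have not closed the additive gaps of $1$ in Theorems 2 and 3. The exact subgame perfect factor for arbitrary prize sequences, the equilibrium factors for fixed $n$, and the case of other contest success functions also remain open.
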